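\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lema}{Lemma}
\newtheorem{remk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{The Price of Positive Semidefiniteness for Random Base Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decomposition based metric learning writes the target metric as a combination of ``base metrics'' and learns only the coefficients. Luo, Liu, Tao and Xu observed that random base metrics already work well, but their formulation allows the combination to be indefinite. This paper determines how few base metrics can suffice, and what it costs to insist on a valid metric. We assume that the target has spectral norm at most one and trace at most $r$, and that the base metrics are drawn independently of the task. Squared distances must be reproduced with mean absolute error $\eps$ under any given distribution of difference vectors in the unit ball. For $\eps$ below an absolute constant and dimension $d\ge r/\eps^2$, the optimal number of base metrics is $\Theta(r/\eps^2)$ for unconstrained combinations, $\Theta(r^2/\eps^2+r/\eps^3)$ for positive semidefinite combinations, and $e^{\Theta(r/\eps)}$ for nonnegative coefficients. In particular, rank-one targets obey a cubic law. An ensemble of small random projections attains it, whereas a single projection needs $\Omega(\eps^{-4})$ variables. We also find the optimal order when slightly negative eigenvalues are tolerated. The lower bounds allow base metrics of any rank and any joint distribution, with coefficients of any size, and they carry over to the hinge risk on separable two-class tasks.
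\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{N}{earest} neighbor classification, clustering and retrieval all rely on a good distance between samples. Distance metric learning (DML) usually takes the squared distance to be $(x-x')^TA(x-x')$ and fits the matrix $A$ to similar and dissimilar pairs~\cite{xing,lmnn,rdml}. The matrix should be positive semidefinite (PSD), since otherwise some squared distances are negative. With $d$ features it has order $d^2$ entries, which is too many when the target task has few labels.

The decomposition based transfer DML (DTDML) of Luo et al.~\cite{luo} reduces this number by setting $A=\sum_{j=1}^n\theta_ju_ju_j^T$ and learning only $\theta$. The vectors $u_j$ are either eigenvectors of source metrics or randomly generated. One conclusion of~\cite{luo} is that the random choice is nearly as effective as the source eigenvectors, and that $100$ random bases already give good accuracy. The method also avoids semidefinite programming: its formulation constrains neither the signs of $\theta$ nor the eigenvalues of $A$.

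Two improvements are therefore natural to ask for. One is to generate the bases more cleverly, so that fewer are needed. The other is to guarantee that the result is PSD. This paper shows how far each can go when the bases do not depend on the target task.

Let the target satisfy $0\preceq A^*\preceq I$ and $\tr A^*\le r$. Let $\eps$ be the permitted mean error in the squared distances. Suppose that $\eps$ is below an absolute constant and that $d\ge r/\eps^2$. Without constraints, independent Gaussian bases are already optimal, and $\Theta(r/\eps^2)$ of them are needed. Our main result is that for PSD combinations the optimal number is
\[
\Theta\!\left(\frac{r^2}{\eps^2}+\frac{r}{\eps^3}\right).
\]
Thus a valid metric costs a factor of order $r+1/\eps$, however the bases are designed. More generally, suppose that eigenvalues down to $-\eta$ are tolerated and that $\tau=\eps+\eta$ is below an absolute constant. Then the optimal number is $\Theta(r^2/\tau^2+r/(\tau\eps^2))$. The simplest way to obtain a PSD matrix, requiring $\theta\ge0$, raises the number to $e^{\Theta(r/\eps)}$. These statements concern what a set of base metrics can represent; they are not sample complexity bounds.

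The unconstrained and nonnegative cases follow from standard arguments, and we prove them to complete the comparison. The PSD lower bound needs a different idea. Any argument that uses only the dimension of the span must stop at $r/\eps^2$, because indefinite combinations achieve that value. We use the fact that the PSD matrices in the span are closed under addition. This shows that a Gaussian matrix can be moved a short distance so that no PSD matrix in the span gives it an unusually large weight. To our knowledge, no earlier lower bound for this problem exceeds the dimension count.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} gives the formulation, the construction and the lower bounds. Section~\ref{sec:comparison} compares existing choices of base metrics with the optimum, and Section~\ref{sec:conclusion} concludes. All proofs of the theorems are in the appendices.

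\section{Related Work}
\label{sec:related}

\subsection{Distance metric learning with few variables}
Transfer DML uses source metrics to regularize a full target matrix~\cite{zha,zhang}. DTDML~\cite{luo} is built on regularized DML~\cite{rdml} and replaces the full matrix by signed coefficients. Its analysis bounds the gap between the expected and empirical risks, and leaves open how well the span of the base metrics approximates a good metric. Boosting methods~\cite{shen} and sparse compositional metric learning~\cite{shi} use nonnegative combinations of rank-one matrices. They construct these matrices from the target data, so our lower bounds do not apply to their choice of bases.

Verma and Branson~\cite{verma} bound the sample complexity of DML. Palias and Kab\'an~\cite{palias} learn a full metric after one random projection. That is a PSD model with task-independent base metrics, and it is the closest earlier setting to ours. Averaging over several projections is a known technique for classifiers~\cite{durrant,cannings}. We show that, with a suitable projection size, it is optimal for metrics.

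\subsection{Random features and compression of PSD matrices}
Our unconstrained upper bound is the random feature argument~\cite{rahimi,kar} for the quadratic kernel. The matching lower bound counts sign patterns, as in the work of Kamath et al.~\cite{kamath}. Our nonnegative upper bound is importance sampling.

Stark and Harrow~\cite{stark} compress PSD matrices by a random projection, and note that better compression is possible if positivity is abandoned. Bluhm and Stilck Fran\c{c}a~\cite{bluhm} prove limits for compression by positive linear maps. In our lower bounds the coefficients may be arbitrary functions of the target and of the data distribution. Fawzi~\cite{fawzi} and Song and Parrilo~\cite{song} use Gaussian width to limit approximations of the PSD cone by polyhedra and by small PSD cones. We also use Gaussian width, but restrict only the dimension of the cone. Andoni et al.~\cite{andoni} bound the number of bits in a sketch of a quadratic form, and Amsel et al.~\cite{amsel} bound the number of matrix--vector products needed to learn from a linear matrix family. Neither problem asks for a PSD output in a fixed span.

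Several ideas in our main proof come from elsewhere. Bounding a supremum by integrating over the parameter is the method of mixtures~\cite{pena}. The integral we use is the characteristic function of a cone~\cite{faraut}. Projecting a Gaussian point onto a convex set is familiar from discrepancy theory~\cite{rothvoss}. The comparison argument in Lemma~\ref{lem:width} follows the usual proof of Chevet's inequality~\cite{vershynin}.

\textbf{Notations:} We write $\langle A,B\rangle=\tr(A^TB)$, and use $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms. We put $\|x\|_A^2=x^TAx$, also for indefinite $A$. A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Throughout, $r$ is a positive integer and $\mathcal M_r=\{A^*\in\R^{d\times d}:0\preceq A^*\preceq I,\ \tr A^*\le r\}$.

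\section{Decomposition with Task-Independent Base Metrics}
\label{sec:main}

\subsection{Problem formulation}
A \emph{dictionary} is a list of $n\ge1$ PSD matrices $B_1,\ldots,B_n\in\R^{d\times d}$. We consider the following classes of combinations, where $\eta\ge0$:
\[
\mathcal H_\infty=\Big\{\sum_j\theta_jB_j:\theta\in\R^n\Big\},\qquad
\mathcal H_\eta=\{A\in\mathcal H_\infty:A\succeq-\eta I\},\qquad
\mathcal H_+=\Big\{\sum_j\theta_jB_j:\theta\ge0\Big\}.
\]
DTDML optimizes over $\mathcal H_\infty$. The valid metrics in the span form $\mathcal H_0$, and $\mathcal H_+\subseteq\mathcal H_0$.

Let $\mu$ be a probability distribution on the unit ball of $\R^d$, representing the differences between samples. The error of $A$ against the target $A^*$ is
\[
\err_\mu(A,A^*)=\E_{\delta\sim\mu}\big|\delta^T(A-A^*)\delta\big|.
\]

\begin{defn}
A random dictionary is \emph{$(r,\eps)$-universal} for one of the classes $\mathcal H$ above if
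\[
\E\inf_{A\in\mathcal H}\err_\mu(A,A^*)\le\eps
\]
for every $A^*\in\mathcal M_r$ and every $\mu$. The expectation is over the dictionary. The smallest sizes of such dictionaries for $\mathcal H_\infty$, $\mathcal H_\eta$ and $\mathcal H_+$ are denoted by $n_\infty$, $n_\eta$ and $n_+$.
\end{defn}

The law of the dictionary may depend on $d$, $r$, $\eps$ and $\eta$, but not on $A^*$ or $\mu$. The coefficients may depend on everything. A lower bound in this model therefore holds for every regularizer and every amount of training data.

\subsection{Construction of the base metrics}
Algorithm~\ref{alg:blocks} generates $L$ independent blocks, each spanning all metrics on a random $k$-dimensional projection. Positivity introduces a bias of order $r/k$, which averaging does not remove. The fluctuation is of order $1/\sqrt{kL}$. Since a block uses order $k^2$ base metrics, we take the smallest $k$ that controls the bias and then increase $L$.

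\begin{algorithm}[h]
\caption{Base metrics for $\mathcal H_\eta$. Here $\tau=\eps+\eta\le1$ and $C_0$ is a large absolute constant.}
\label{alg:blocks}
\begin{algorithmic}[1]
\STATE Set $k=\lceil2r/\tau\rceil$ and $L=\lceil C_0/(k\eps^2)\rceil$.
\STATE Draw independent Gaussian matrices $G_l=[g_{l1},\ldots,g_{lk}]\in\R^{d\times k}$ for $l=1,\ldots,L$.
\STATE Output $(g_{li}+g_{lj})(g_{li}+g_{lj})^T$ for all $l$ and $1\le i\le j\le k$. If $\eta>0$, also output $I$.
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:upper}
Let $\eps>0$, $\eta\ge0$ and $\tau=\eps+\eta\le1$. In every dimension $d$,
\[
n_\infty\le\Big\lceil\frac{20r}{\eps^2}\Big\rceil,\qquad
n_\eta\le C\Big(\frac{r^2}{\tau^2}+\frac{r}{\tau\eps^2}\Big),\qquad
n_+\le\big\lceil11e^{6r/\eps}\big\rceil.
\]
The first and third bounds are attained by $B_j=u_ju_j^T$ with independent Gaussian vectors $u_j$. The second is attained by Algorithm~\ref{alg:blocks}.
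\end{thm}

The proof is in Appendix~\ref{app:upper}.

\subsection{Theoretical analysis}
We now show that all three bounds are optimal. The hard target is a random projector $UU^T$ of rank $r$. An accurate PSD approximation $A$ must meet three requirements:
\begin{enumerate}
\item It gives weight about one to the columns of $U$.
\item It gives small weight to a random direction, so $\tr A$ is small.
\item It creates only a small cross term between $U$ and a random direction, so $\|AU\|_F$ is small.
\end{enumerate}
The first two requirements force $r^2/\eps^2$ base metrics. Adding the third forces $r/\eps^3$.

\subsubsection{Gaussian matrices and cones of metrics}
Let $V$ be a linear space of symmetric $d\times d$ matrices with $\dim V\le n$, and let $V_+$ be the cone of its PSD elements. For an integer $N\ge1$, define the closed convex set
\[
\mathcal K_N=\{Z\in\R^{d\times N}:\tr(Z^TAZ)\le2N\tr A\ \text{ for all }A\in V_+\}.
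\]

\begin{lema}
\label{lem:project}
Let $X\in\R^{d\times N}$ be Gaussian, and let $Z$ be its nearest point in $\mathcal K_N$ in the Frobenius norm. Then every column of $X-Z$ has expected squared norm at most $2n/N$.
\end{lema}

We apply the lemma with $N$ much larger than $r$ and keep only $r$ columns. The added columns share the total displacement, while positivity ensures that the retained columns still satisfy the constraint. This gives the following bounds for the set
\[
\mathcal T=\{A^{1/2}Q:A\in V_+,\ \tr A\le1,\ Q\in\R^{d\times r},\ \|Q\|_F\le1\}.
\]

\begin{lema}
\label{lem:width}
Let $X\in\R^{d\times r}$ be Gaussian. For every integer $N\ge r$ and every $s>0$,
\begin{align}
\E\sup_{Y\in\mathcal T,\ \|Y\|_F\le s}\langle Y,X\rangle&\le\sqrt{2N}+s\sqrt{2nr/N},\label{eq:local}\\
\E\sup_{Y\in\mathcal T}\langle Y,X\rangle&\le2\sqrt N+4\sqrt{n/N}+8\sqrt r.\label{eq:global}
\end{align}
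\end{lema}

The two lemmas are proved in Appendices~\ref{app:project} and~\ref{app:width}.

\subsubsection{Lower bound on the number of base metrics}

\begin{thm}
\label{thm:lower}
Let $\eps>0$, $\eta\ge0$, $\tau=\eps+\eta\le2^{-18}$ and $d\ge r/\eps^2$. Then
\[
n_\infty\ge\frac{cr}{\eps^2},\qquad
n_\eta\ge c\Big(\frac{r^2}{\tau^2}+\frac{r}{\tau\eps^2}\Big),\qquad
n_+\ge e^{r/(100\eps)}.
\]
The last two bounds hold even if error $\eps$ is required only on average over a uniformly random rank-$r$ projector $A^*$, independent of the dictionary, with $\mu$ as in Lemma~\ref{lem:instance} below.
\end{thm}

The next lemma describes the hard instance and makes the three requirements precise.

\begin{lema}
\label{lem:instance}
Let $\eps\le1/18$ and $d\ge r/\eps^2$, and let $U\in\R^{d\times r}$ have orthonormal columns. Draw $v$ uniformly from $\{\pm r^{-1/2}\}^r$ and, independently, $\xi$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $\mu_U$ be the equal mixture of the laws of $Uv$, $\xi$ and $(Uv+\xi)/2$. If a symmetric matrix $A$ has $\err_{\mu_U}(A,UU^T)\le3\eps$, then
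\begin{equation}
\label{eq:three}
\tr(U^TAU)\ge r/2,\qquad \tr A\le10\eps d,\qquad \|AU\|_F\le55\eps\sqrt{rd}.
\end{equation}
\end{lema}

Both statements are proved in Appendix~\ref{app:lower}. We have not optimized the constants.

\subsubsection{Consequences for the hinge risk}
For independent labeled samples $(x,y)$ and $(x',y')$ from a task, let $\sigma=1$ if $y=y'$ and $\sigma=-1$ otherwise. The expected risk is
\[
\mathcal R(A)=\E\max\big\{0,\ b-\sigma\,(1-\|x-x'\|_A^2)\big\}.
\]
DTDML uses $b=0$. The next theorem shows that our approximation problem is equivalent, up to constants and one extra coordinate, to approaching the best risk over $\mathcal M_r$.

\begin{thm}
\label{thm:risk}
Let $0\le b\le1/2$ and $A^*\in\mathcal M_r$.
\begin{enumerate}
\item Suppose $\|x\|\le R$ almost surely, and let $\mu$ be the law of $(x-x')/(2R)$. Then $\mathcal R(A)\le\mathcal R(A^*)+4R^2\err_\mu(A,A^*)$ for every symmetric $A$.
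\item For every $\mu$ there is a two-class task in $\R^{d+1}$, with $\|x\|\le2$, on which $\operatorname{diag}(1,A^*)$ has zero risk and every symmetric $A$ satisfies $\mathcal R(A)\ge\err_\mu(A_{22},A^*)/288$. Here $A_{22}$ is $A$ with its first row and column deleted.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:risk}.

\begin{remk}
Deleting the first row and column maps each of our three classes into the corresponding class of the smaller dictionary. Theorem~\ref{thm:lower} therefore applies to any dictionary whose best combination has expected risk at most $\eps/288$ on all the separable two-class tasks of Theorem~\ref{thm:risk}.
\end{remk}

\section{Comparison of the Methods}
\label{sec:comparison}
Table~\ref{tab:summary} collects Theorems~\ref{thm:upper} and~\ref{thm:lower}. We compare several choices of base metrics with it, under the assumptions of Theorem~\ref{thm:lower}. The comparison is theoretical.

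\begin{table}[h]
\caption{Optimal number of task-independent base metrics for $d\ge r/\eps^2$ and $\tau=\eps+\eta\le2^{-18}$.}
\label{tab:summary}
\centering
\begin{tabular}{c||c|c}
\hline
Constraint & General $r$ & $r=1$\\
\hline
None & $\Theta(r/\eps^2)$ & $\Theta(\eps^{-2})$\\
$A\succeq-\eta I$ & $\Theta(r^2/\tau^2+r/(\tau\eps^2))$ & $\Theta(\tau^{-1}\eps^{-2})$\\
$A\succeq0$ & $\Theta(r^2/\eps^2+r/\eps^3)$ & $\Theta(\eps^{-3})$\\
$\theta\ge0$ & $e^{\Theta(r/\eps)}$ & $e^{\Theta(1/\eps)}$\\
\hline
\end{tabular}
\end{table}

$\bullet$ \textbf{DTDML with random bases.} As long as indefinite outputs are accepted, no other way of generating the bases improves on independent Gaussian vectors by more than a constant factor.

$\bullet$ \textbf{The same bases with a PSD constraint.} Suppose that $u_1,\ldots,u_n$ are linearly independent. Evaluating $\sum_j\theta_ju_ju_j^T$ on the dual vectors shows that it is PSD only if $\theta\ge0$. Hence $\mathcal H_0=\mathcal H_+$, and independent Gaussian bases need $n\ge\min\{d+1,e^{r/(100\eps)}\}$. In high dimension, adding the constraint without changing the bases has an exponential cost. The linear dependencies among the vectors in Algorithm~\ref{alg:blocks} are what avoid it.

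$\bullet$ \textbf{A single random projection.} Suppose that every admissible $A$ satisfies $A=\Pi A\Pi$, where $\Pi$ is a task-independent projector of rank $k$. For a uniformly random $U$, universality and Markov's inequality give an $A$ satisfying \eqref{eq:three} with probability at least $2/3$. On that event,
\[
r/2\le\langle AU,\Pi U\rangle\le55\eps\sqrt{rd}\,\|\Pi U\|_F.
\]
Since $\E\|\Pi U\|_F^2=kr/d$, we obtain $k\ge c\eps^{-2}$. A full metric on the projection thus has $\Omega(\eps^{-4})$ variables. For fixed $r$, Algorithm~\ref{alg:blocks} saves a factor of order $1/\eps$, and no task-independent PSD dictionary saves more.

$\bullet$ \textbf{DTDML with source eigenvectors.} Suppose that $m$ source tasks and the target are independent draws from the ensemble in Theorem~\ref{thm:lower}. Any dictionary computed from the sources is then independent of the target. In dimension $d=\lceil r/\eps^2\rceil$, the $md$ source eigenvectors can give a PSD metric of average error $\eps$ only if $m\ge c(r+1/\eps)$. Fewer sources can suffice only when they carry information about the particular target.

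\section{Conclusion and Discussion}
\label{sec:conclusion}
We have determined how many task-independent base metrics are needed to approximate a target in $\mathcal M_r$, for small $\eps$ and $d\ge r/\eps^2$. We conclude that: 1) for unconstrained combinations, independent random bases are optimal up to a constant; 2) requiring a PSD combination multiplies the optimal number by $\Theta(r+1/\eps)$, and an ensemble of random projections of dimension $\Theta(r/\eps)$ achieves this; 3) enforcing positivity through the coefficients has an exponential cost.

Our lower bounds do not cover dimensions below $r/\eps^2$, and we have not determined $n_\eta$ for large finite $\eta$. They also do not cover base metrics computed from target samples. It would be interesting to know whether unlabeled target data can lower the price of positivity.

\appendices

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}
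\begin{IEEEproof}
In each case we define a random $A$ in the required class and show that $\E|\delta^T(A-A^*)\delta|\le\eps$ for each unit vector $\delta$. Homogeneity and integration over $\mu$ then give the claim. Write $D^*=\delta^TA^*\delta$, and let $(\lambda_i,v_i)$ be the eigenpairs of $A^*$. Note that $\|A^*\|_F^2\le r$.

\emph{Unconstrained combinations.} Put $h(u)=u^TA^*u-\tr A^*$ and
\[
A=\frac1{2n}\sum_{j=1}^nh(u_j)\,u_ju_j^T.
\]
For Gaussian $u$ we have $\E h(u)uu^T=2A^*$, so $\E A=A^*$. Moreover, $\E h(u)^4=12(\sum_i\lambda_i^2)^2+48\sum_i\lambda_i^4\le60r^2$ and $\E\langle u,\delta\rangle^8=105$. By the Cauchy--Schwarz inequality,
\[
\operatorname{Var}(\delta^TA\delta)\le\frac{\sqrt{60\cdot105}\;r}{4n}\le\frac{20r}{n}.
\]
This is at most $\eps^2$ for the stated $n$.

\emph{Combinations with $A\succeq-\eta I$.} Block $l$ of Algorithm~\ref{alg:blocks} spans all matrices $G_lMG_l^T$ with $M$ symmetric. Put $\beta=\tr A^*/(k+1)$ and
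\[
A=\frac1{Lk(k+1)}\sum_{l=1}^LG_lG_l^TA^*G_lG_l^T-\min\{\eta,\beta\}I.
\]
The sum is PSD, so $A\in\mathcal H_\eta$.

For one block $G$, set $\chi=\|G^T\delta\|^2$, a chi-squared variable with $k$ degrees of freedom. Then $GG^T\delta=\chi\delta+\sqrt\chi\,z$, where $z\sim\mathcal N(0,I-\delta\delta^T)$ is independent of $\chi$. Hence
\[
W:=\delta^TGG^TA^*GG^T\delta=\chi^2D^*+2\chi^{3/2}\delta^TA^*z+\chi\,z^TA^*z.
\]
Its mean is $k(k+2)D^*+k(\tr A^*-D^*)=k(k+1)(D^*+\beta)$. Because $\|A^*\|\le1$, the variances of the three terms are at most
\[
k(k+2)(8k+24),\qquad 4k(k+2)(k+4),\qquad 2rk(k+2)+2kr^2.
\]
As $k\ge r$, this gives $\operatorname{Var}W\le Ck^3$.

Consequently $\delta^TA\delta$ has variance at most $C/(kL)$, which is at most $\eps^2/4$ when $C_0$ is large. Its bias is $\max\{\beta-\eta,0\}$, which is at most $\eps/2$ because $\beta\le\tau/2$. The dictionary has at most $Lk^2+1\le k^2+C_0k/\eps^2+1$ elements, as required.

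\emph{Nonnegative combinations.} Let $a=\sqrt{2/\eps}\sum_is_i\sqrt{\lambda_i}\,v_i$, with independent uniform signs $s_i$. Then $\|a\|^2\le2r/\eps$ and $\E aa^T=2A^*/\eps$. Define
\[
\rho(u)=\E_a\exp\big(\langle u,a\rangle-\|a\|^2/2\big),\qquad
A=\frac{\eps}{2n}\sum_{j=1}^n\rho(u_j)\,u_ju_j^T\in\mathcal H_+.
\]
For Gaussian $u$, the function $\rho$ is the density of $u+a$ relative to the law of $u$. Therefore $\E A=A^*+\frac\eps2I$. Jensen's inequality gives $\E\rho(u)^4\le\E e^{6\|a\|^2}\le e^{12r/\eps}$, so
\[
\operatorname{Var}(\delta^TA\delta)\le\frac{\eps^2}{4n}\sqrt{105}\,e^{6r/\eps}\le\frac{\eps^2}{4}.
\]
The bias and the standard deviation are each at most $\eps/2$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:project}}
\label{app:project}
\begin{IEEEproof}
If $V_+=\{0\}$, then $Z=X$. Otherwise, replace $V$ by the span of $V_+$. The cone now has nonempty interior in $V$, whose dimension is some $p\le n$. For $A\in V_+$, let
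\[
\psi(A)=\tr\big(X^TA(I+A)^{-1}X\big)-2N\tr A.
\]
Since $\psi(A)\le\|X\|_F^2-2N\tr A$, the function attains its maximum $\phi$ at some $\hat A\in V_+$.

We first show that $\|X-Z\|_F^2\le\phi$. Put $\hat Z=(I+\hat A)^{-1}X$. Since $A(I+A)^{-1}=I-(I+A)^{-1}$, the derivative of $\psi$ at $\hat A$ in direction $B$ is
\[
\tr(\hat Z^TB\hat Z)-2N\tr B.
\]
It is nonpositive for all $B\in V_+$, so $\hat Z\in\mathcal K_N$. It vanishes for $B=\hat A$, because $\hat A$ can be scaled both up and down within the cone. Using $X=\hat Z+\hat A\hat Z$, we get
\[
\phi=\langle\hat Z+\hat A\hat Z,\hat A\hat Z\rangle-2N\tr\hat A
=\|\hat A\hat Z\|_F^2=\|X-\hat Z\|_F^2\ge\|X-Z\|_F^2.
\]

Next we bound $\E\phi$. For $B\in V_+$ we have $(I+\hat A+B)^{-1}\preceq(I+\hat A)^{-1}$, and hence $\psi(\hat A+B)\ge\phi-2N\tr B$. Also $\hat A+V_+\subseteq V_+$. Integration against Lebesgue measure on $V$ gives
\begin{equation}
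\label{eq:mixture}
\int_{V_+}e^{\psi(A)/2}\,dA\ \ge\ e^{\phi/2}J(N),\qquad\text{where }J(t)=\int_{V_+}e^{-t\tr B}\,dB.
\end{equation}
The integral $J(t)$ is positive, and it is finite because $\tr B\ge\|B\|_F$ on $V_+$. Scaling shows that $J(t)=t^{-p}J(1)$.

For each fixed $A\in V_+$, the Gaussian integral over the $N$ columns of $X$ is
\[
\E e^{\psi(A)/2}=\det(I+A)^{N/2}e^{-N\tr A}\le e^{-N\tr A/2}.
\]
Taking expectations in \eqref{eq:mixture} yields $\E e^{\phi/2}\le J(N/2)/J(N)=2^p$. By Jensen's inequality, $\E\|X-Z\|_F^2\le2p\ln2\le2n$.

Finally, $\mathcal K_N$ and the law of $X$ are invariant under permutations of the columns, and the nearest point is unique. The $N$ columns of $X-Z$ therefore have the same distribution, and the claim follows.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:width}}
\label{app:width}
We use three standard facts~\cite{vershynin,davidson}.
\begin{enumerate}
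\item[(G1)] If two centered Gaussian processes satisfy $\E(F_t-F_{t'})^2\le\E(H_t-H_{t'})^2$ for all $t,t'$, then $\E\sup_tF_t\le\E\sup_tH_t$ (Sudakov--Fernique).
\item[(G2)] If $f_1,\ldots,f_K$ are $1$-Lipschitz functions of a Gaussian vector, then $\E\max_if_i\le\max_i\E f_i+\sqrt{2\ln K}$.
\item[(G3)] The extreme singular values of a $p\times q$ Gaussian matrix with $p\ge q$ satisfy $\E s_{\max}\le\sqrt p+\sqrt q$ and $\E s_{\min}\ge\sqrt p-\sqrt q$ (Gordon).
\end{enumerate}

\begin{IEEEproof}
Append $N-r$ independent Gaussian columns to $X$, apply Lemma~\ref{lem:project}, and keep the first $r$ columns. We obtain $X=Z+\Delta$, where each column of $\Delta$ satisfies $\E\|\Delta_j\|^2\le2n/N$. Deleting columns cannot increase $\tr(Z^TAZ)$ when $A\succeq0$. Hence, for $Y=A^{1/2}Q\in\mathcal T$,
\begin{equation}
\label{eq:split}
\langle Y,X\rangle\le\|Q\|_F\|A^{1/2}Z\|_F+\langle Y,\Delta\rangle\le\sqrt{2N}+\langle Y,\Delta\rangle.
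\end{equation}
Since $\E\|\Delta\|_F\le\sqrt{2nr/N}$, this proves \eqref{eq:local}.

For \eqref{eq:global}, let $\mathcal L$ be the set of diagonal $r\times r$ matrices with entries in $\{0,1/r,2/r,\ldots\}$ and trace at most $2$. Then $|\mathcal L|=\binom{3r}{r}\le8^r$. For $\Lambda\in\mathcal L$, put
\[
\mathcal T_\Lambda=\{Y\in\mathcal T:Y^TY\preceq\Lambda^2\}.
\]
Column $j$ of any $Y\in\mathcal T_\Lambda$ has norm at most $\Lambda_{jj}$. Thus $\langle Y,\Delta\rangle\le\sum_j\Lambda_{jj}\|\Delta_j\|$, and \eqref{eq:split} gives
\begin{equation}
\label{eq:fixed}
\E\sup_{Y\in\mathcal T_\Lambda}\langle Y,X\rangle\le\sqrt{2N}+2\sqrt{2n/N}.
\end{equation}

Every element $A^{1/2}Q$ of $\mathcal T$ has nuclear norm at most $\|A^{1/2}\|_F\|Q\|_F\le1$. Moreover, $\mathcal T$ is invariant under right multiplication by orthogonal matrices. Take a singular value decomposition and round the singular values up to multiples of $1/r$. This writes every element of $\mathcal T$ as $YO^T$, with $O$ orthogonal and $Y\in\mathcal T_\Lambda$ for some $\Lambda\in\mathcal L$. The supremum in \eqref{eq:global} therefore equals $\max_{\Lambda\in\mathcal L}f_\Lambda(X)$, where
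\[
f_\Lambda(X)=\sup_{Y\in\mathcal T_\Lambda,\ O^TO=I}\langle YO^T,X\rangle.
\]

For $Y,Y'\in\mathcal T_\Lambda$, the condition $Y'^TY'\preceq\Lambda^2$ implies
\[
\|YO^T-Y'O'^T\|_F^2\le2\|Y-Y'\|_F^2+2\|(O-O')\Lambda\|_F^2.
\]
Apply (G1) with the process $\sqrt2\langle Y,X\rangle+\sqrt2\langle O\Lambda,G\rangle$, where $G$ is an independent $r\times r$ Gaussian matrix. We have $\langle O\Lambda,G\rangle\le\|G\|\tr\Lambda$. By \eqref{eq:fixed} and (G3),
\[
\E f_\Lambda(X)\le2\sqrt N+4\sqrt{n/N}+4\sqrt{2r}.
\]
Each $f_\Lambda$ is $1$-Lipschitz in the Frobenius norm, so (G2) adds at most $\sqrt{2r\ln8}$. Since $4\sqrt2+\sqrt{2\ln8}<8$, inequality \eqref{eq:global} follows.
\end{IEEEproof}

\section{Proofs of Lemma \ref{lem:instance} and Theorem \ref{thm:lower}}
\label{app:lower}
\begin{IEEEproof}[Proof of Lemma \ref{lem:instance}]
Put $M=A-UU^T$ and $w=Uv$. The hypothesis says that
\[
\E|w^TMw|+\E|\xi^TM\xi|+\tfrac14\E|(w+\xi)^TM(w+\xi)|\le9\eps.
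\]
We have $\E w^TMw=\tr(U^TAU)/r-1$ and $\E\xi^TM\xi=(\tr A-r)/d$. These give the first two inequalities in \eqref{eq:three}, since $9\eps\le1/2$ and $r\le\eps d$.

Let $S=\xi^TMw$. The identity $2S=(w+\xi)^TM(w+\xi)-w^TMw-\xi^TM\xi$ gives $\E|S|\le18\eps$. The variable $S$ is a bilinear form in two independent sign vectors. Computing its fourth moment one vector at a time gives $\E S^4\le9(\E S^2)^2$. H\"older's inequality then yields
\[
\E|S|\ge\frac13\sqrt{\E S^2}=\frac{\|MU\|_F}{3\sqrt{rd}}.
\]
Hence $\|AU\|_F\le54\eps\sqrt{rd}+\sqrt r\le55\eps\sqrt{rd}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
Let $X\in\R^{d\times r}$ be Gaussian and independent of the dictionary, and put $U=X(X^TX)^{-1/2}$. By rotational invariance, $U$ is a uniformly random orthonormal frame independent of $X^TX$, and
\begin{equation}
\label{eq:polar}
\E[X\mid U]=\kappa U,\qquad \E[XX^T\mid U]=d\,UU^T
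\end{equation}
for a scalar $\kappa$. By (G3), $\kappa\ge\E s_{\min}(X)\ge\sqrt d-\sqrt r\ge\sqrt d/2$.

Take the target $A^*=UU^T$ and the distribution $\mu_U$. Suppose that the best error in the class under consideration has expectation at most $\eps$, over both $U$ and the dictionary. By Markov's inequality and Lemma~\ref{lem:instance}, with probability at least $2/3$ the class contains a matrix $A$ satisfying \eqref{eq:three}. Call this event $\mathcal E$.

\emph{The bound on $n_\eta$.} Let $V$ be the span of the dictionary and $I$. Its dimension is at most $n'=n+1\le2n$. On $\mathcal E$, the matrix $\tilde A=A+\eta I$ lies in $V_+$ and satisfies
\[
q:=\tr(U^T\tilde AU)\ge r/2,\qquad \tr\tilde A\le10\tau d,\qquad \|\tilde AU\|_F\le56\eps\sqrt{rd}.
\]
Define
\[
Y=\Big(\frac{\tilde A}{10\tau d}\Big)^{1/2}\frac{\tilde A^{1/2}U}{\sqrt q}=\frac{\tilde AU}{\sqrt{10\tau dq}}.
\]
Then $Y\in\mathcal T$, and
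\[
\|Y\|_F\le s:=\frac{26\eps}{\sqrt\tau},\qquad
\langle Y,U\rangle=\sqrt{\frac q{10\tau d}}\ge\sqrt{\frac r{20\tau d}}.
\]

Let $\mathcal T'=\{Y\in\mathcal T:\|Y\|_F\le s\}$. This set depends only on the dictionary and contains $0$. By \eqref{eq:polar} and Jensen's inequality,
\[
\E\sup_{Y\in\mathcal T'}\langle Y,X\rangle\ \ge\ \kappa\,\E\sup_{Y\in\mathcal T'}\langle Y,U\rangle
\ \ge\ \frac{\sqrt d}2\cdot\frac23\sqrt{\frac r{20\tau d}}=\sqrt{\frac r{180\tau}}=:\omega.
\]
Choose $N=\lfloor\omega^2/16\rfloor$. The assumption $\tau\le2^{-18}$ gives $\omega^2\ge1024r$. Hence $N\ge r$, $N\ge\omega^2/32$ and $8\sqrt r\le\omega/4$.

Apply Lemma~\ref{lem:width} conditionally on the dictionary. Inequalities \eqref{eq:global} and \eqref{eq:local} give, respectively,
\[
\omega\le\frac\omega2+4\sqrt{\frac{n'}N}+\frac\omega4,
\qquad
\omega\le\frac\omega2+s\sqrt{\frac{2n'r}N}.
\]
Since $N\omega^2\ge cr^2/\tau^2$, we conclude that
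\[
n'\ge\frac{N\omega^2}{256}\ge\frac{cr^2}{\tau^2}
\qquad\text{and}\qquad
n'\ge\frac{N\omega^2}{8s^2r}\ge\frac{cr}{\tau\eps^2}.
\]
Averaging these two bounds proves the claim.

\emph{The bound on $n_+$.} Discard zero base metrics and scale the others to have trace one. On $\mathcal E$, some $\theta\ge0$ satisfies $\sum_j\theta_j\langle B_j,UU^T\rangle\ge r/2$ and $\sum_j\theta_j\le10\eps d$. Hence some $j$ has $d\langle B_j,UU^T\rangle\ge r/(20\eps)$.

For a fixed PSD matrix $B$ of trace one, \eqref{eq:polar} and Jensen's inequality give
\[
\E e^{d\langle B,UU^T\rangle/4}\le\E e^{\langle B,XX^T\rangle/4}=\det(I-B/2)^{-r/2}\le2^{r/2}.
\]
The last step uses $-\ln(1-\lambda/2)\le\lambda\ln2$ on $[0,1]$. A union bound now shows that $2/3\le n\,2^{r/2}e^{-r/(80\eps)}$. For $\eps\le2^{-18}$, this implies $n\ge e^{r/(100\eps)}$.

\emph{The bound on $n_\infty$.} Here we use a different instance. Let $D=\lfloor(17\eps)^{-2}\rfloor$ and $K=rD$. Since $d\ge r(D+1)$, we can choose orthonormal vectors $e_{ij}$ for $1\le i\le r$ and $0\le j\le D$. For independent uniform signs $s_{ij}$, put
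\[
a_i=\frac1{\sqrt2}\Big(e_{i0}+\frac1{\sqrt D}\sum_{j=1}^Ds_{ij}e_{ij}\Big),\qquad A^*=\sum_{i=1}^ra_ia_i^T\in\mathcal M_r.
\]
Let $\mu$ be uniform on the vectors $(e_{i0}\pm e_{ij})/\sqrt2$ with $j\ge1$. Subtracting the errors for the two signs gives
\[
\err_\mu(A,A^*)\ge\frac1K\sum_{i}\sum_{j\ge1}\Big|e_{i0}^TAe_{ij}-\frac{s_{ij}}{2\sqrt D}\Big|.
\]

Fix the dictionary and suppose that $n\le K/100$. As $A$ ranges over $\mathcal H_\infty$, the vector $(e_{i0}^TAe_{ij})_{i,j}$ ranges over a subspace of $\R^K$ of dimension at most $n$. Count zero entries as negative. By Sauer's lemma, this subspace has at most $(eK/n)^n\le e^{0.06K}$ sign patterns.

By Hoeffding's inequality, a fixed pattern differs from $(s_{ij})$ in at most $K/4$ places with probability at most $e^{-K/8}$. As $K\ge100$, with probability at least $1/2$ every pattern differs in more than $K/4$ places. Each such place contributes at least $1/(2\sqrt D)$ to the sum. The expected best error is therefore at least $1/(16\sqrt D)>\eps$, so universality fails for some choice of the signs. Thus $n_\infty>K/100\ge cr/\eps^2$.
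\end{IEEEproof}

\section{Proof of Theorem \ref{thm:risk}}
\label{app:risk}
\begin{IEEEproof}
The first statement holds because the loss is $1$-Lipschitz in the squared distance.

For the second, let $\zeta=0$ with probability $1/2$. Otherwise let $\zeta=\pm\delta/4$, with $\delta\sim\mu$ and an independent uniform sign. Put
\[
t=\zeta^TA^*\zeta\le\tfrac1{16},\qquad p=(\sqrt{1-t},\,\zeta)\in\R^{d+1},\qquad A^\sharp=\operatorname{diag}(1,A^*).
\]
Then $\|p\|_{A^\sharp}^2=1$. Any two such points satisfy $p^TA^\sharp p'\ge15/16-1/16=7/8$, and so $\|p-p'\|_{A^\sharp}^2\le1/4$.

The task draws one of the following, each with probability $1/3$: the origin, in class one; the point $\sqrt{1-b}\,p$, in class one; or the point $-\sqrt{1+b}\,p$, in class two. All these points have Euclidean norm at most $2$. Under $A^\sharp$, squared distances within a class are at most $\max\{1-b,(1+b)/4\}=1-b$. Squared distances between the classes are at least $1+b$. Hence $\mathcal R(A^\sharp)=0$.

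Now let $A$ be symmetric, and retain only the pairs with exactly one sample at the origin. Writing $z_+=\max\{z,0\}$, we obtain
\[
\mathcal R(A)\ge\frac29\,\E\big[(1-b)(p^TAp-1)_++(1+b)(1-p^TAp)_+\big]\ge\frac19\,\E|p^TAp-1|.
\]
Let $a$ be the top left entry of $A$. When $\zeta=0$, we have $p^TAp-1=a-1$. When $\zeta=\pm\delta/4$, the average of $p^TAp-1$ over the sign is
\[
(a-1)(1-t)+\tfrac1{16}\,\delta^T(A_{22}-A^*)\delta.
\]
By convexity and the triangle inequality,
\[
\E|p^TAp-1|\ge\frac12|a-1|+\frac12\Big(\frac1{16}\err_\mu(A_{22},A^*)-|a-1|\Big)=\frac1{32}\err_\mu(A_{22},A^*).
\]
Combining the two estimates proves the theorem.
\end{IEEEproof}

\end{document}
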